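# Sharp Guarantees from Regularization for Strategy-Proof Alignment with Human Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Alignment from human preferences aggregates rankings that raters may have reason to misreport. For the von Neumann winner objective, regularization toward a reference policy limits this incentive. With $n$ raters, KL coefficient $\tau$ and $\lambda=k/(\tau n)$, the previous bound on the gain of $k$ strategic raters is $\lambda/2$. We replace it by an explicit function $G(\lambda)<\min\{\lambda/12,1\}$, and prove that $G(\lambda)$ is the exact worst case whenever $\tau+k/n\le 1/400$. We then go below this limit with a different regularizer, which has gain at most $\lambda/16$ and retains the guarantee that no policy beats the output by more than $\tau$ times its KL divergence from the reference. No rule with that guarantee achieves a constant below $1/24$. Finally, for rankings with ties over $m$ alternatives, we show that the least possible manipulability of a rule whose output is never beaten by more than a small margin $\delta$ is $\Theta(\min\{1,k\log m/(\delta n)\})$.

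## 1 Introduction

An algorithm that aligns a model with human rankings acts as a voting rule, with raters as voters and model outputs as candidates. Nash learning from human feedback (Munos et al., 2024) corresponds in this way to the von Neumann winner (Dudík et al., 2015), known in social choice as a maximal lottery (Fishburn, 1984). The rule has strong consistency properties, but raters can manipulate it.

Anonymous (n.d.) observed that the KL regularizer used in training limits such manipulation. Without it, one rater can gain a constant in an arbitrarily large population. With it, their main theorem bounds the gain of $k$ out of $n$ raters by $k/(2\tau n)$. That leaves open both the true worst case and the possibility of a better rule. We therefore ask:

*Exactly how manipulable is the regularized von Neumann winner, and how much better can any alignment rule be?*

### 1.1 Our Approach

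**Accounting for the cost of a lie.** The earlier argument bounds how far the policy moves and counts all of that movement as gain. We use an identity instead. A group's true gain equals the gain according to its reports, minus a multiple of the symmetrized KL divergence between the two outcomes. The quantile of a random output in a ranking is uniformly distributed, and this reduces the worst case to a scalar optimization. For the matching lower bound, we build a population that turns the scalar optimizer into a pair of equilibria.

**The choice of regularizer.** The same calculation applies to averages of Gibbs distributions over temperatures, where it gives a smaller constant. To see how far such improvements can go, we prove lower bounds that use only the quality of a rule's output.

### 1.2 Our Results

Write $\lambda=k/(\tau n)$. Our main result, Theorem 5.4, bounds the gain under the KL-regularized rule by

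$$G(\lambda)=\int_0^1\max_{|w|<1}\Big\{2xw-\frac4\lambda\,w\operatorname{artanh}w\Big\}\,dx<\min\Big\{\frac{\lambda}{12},1\Big\}.\tag{1}$$

For every $n,k,\tau$ with $\tau+k/n\le1/400$, this is the exact supremum over instances.

Theorem 6.2 gives a rule with gain at most $\lambda/16$. It satisfies independence of irrelevant alternatives, population consistency and regularized Pareto optimality. Theorem 7.2 shows that its constant is within a factor $3/2$ of the best possible for any rule with the same quality guarantee.

Theorem 7.1 shows that the order $k/(\tau n)$ cannot be improved by changing the rule. It also determines, up to an absolute constant, the trade-off between manipulability and closeness to a von Neumann winner, including the dependence on the number of alternatives.

## 2 Related Work

The closest work is Anonymous (n.d.), whose model we use and whose Theorem 5.4 we improve. The same subject is treated in *Regularization in the Axiomatic Approach to Learning from Human Preferences* (2026); the theorem numbers and constants quoted here refer to the former manuscript. Munos et al. (2024) established uniqueness of the regularized equilibrium. Proving stability by cancelling the skew-symmetric part of a game is a standard technique, used for example by Zhang et al. (2026). Tang et al. (2025) study convergence and empirical performance of self-play with other regularizers. Halpern et al. (2026) survey the area.

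The use of smoothing to obtain approximate truthfulness goes back to McSherry & Talwar (2007), and to Birrell & Pass (2011) for voting. Brandt et al. (2023) show that exact strategy-proofness under pairwise comparison preferences is incompatible with Condorcet consistency. Kleine Buening et al. (2025) study the welfare cost of strategy-proof RLHF with linear rewards. The closest analogue of Theorem 7.1 is due to Epasto et al. (2020), who show that a $\delta$-approximate soft-max on $m$ options has $(\ell_\infty,\ell_1)$-Lipschitz constant $\Omega(\log m/\delta)$. A lower bound on manipulability must also show that the change benefits those who cause it. For this we combine many copies of a five-voter example of Aziz et al. (2013).

## 3 The model of alignment

There is a finite set $\mathcal A$ of $m$ alternatives and a profile $\mathcal H$ of $n$ raters. A *policy* is a distribution on $\mathcal A$, and the reference policy $\mu$ has full support. Each rater has a ranking, possibly with ties. A ranking without ties is *strict*.

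We identify a ranking with the skew-symmetric matrix whose $(a,b)$ entry is $1$ if $a\succ b$, $-1$ if $b\succ a$, and $0$ otherwise. Its negative is the reversed ranking. For a skew-symmetric matrix $S$, write $S(\pi,\sigma)=\pi^\top S\sigma$. If $M$ is the average of the raters' matrices, the aggregate preference is $\mathcal P_{\mathcal H}(\pi,\sigma)=M(\pi,\sigma)$.

Given a continuous convex regularizer $R$, a policy $\pi$ is *maximal* if

$$\mathcal P_{\mathcal H}(\pi,\sigma)-R(\pi)+R(\sigma)\ge0\quad\text{for all policies }\sigma.\tag{2}$$

The left side is antisymmetric and concave-convex, so a maximal policy exists by the minimax theorem. Since $M(\pi,\pi)=0$, condition (2) says that $\pi$ maximizes $\sigma\mapsto\langle\sigma,M\pi\rangle-R(\sigma)$.

An *alignment rule* is any map from profiles to policies. Logarithms are natural, and functions of vectors act coordinatewise.

## 4 Axioms for alignment rules

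We begin with the incentive requirement.

**Definition 4.1 (Approximately strategy-proof).** Suppose a group $\mathcal H_*$ submits arbitrary rankings in place of its true ones, changing the output from $\pi$ to $\pi'$. Its *gain* is $P(\pi',\pi)$, where $P$ is the average of its true rankings. A rule is $(k,\epsilon)$-approximately strategy-proof if no group of at most $k$ raters gains more than $\epsilon$ at any profile.

This is Definition 4.5 of Anonymous (n.d.), with smaller groups and truthful members explicitly allowed. Our upper bounds therefore hold under their definition too.

A constant rule cannot be manipulated, so comparisons between rules also need a quality requirement.

**Definition 4.2 (Approximate maximality).** A rule is *$\delta$-maximal* if its output $\pi$ always satisfies $\mathcal P_{\mathcal H}(\sigma,\pi)\le\delta$ for all $\sigma$. It is *$\tau$-competitive* if it always satisfies $\mathcal P_{\mathcal H}(\sigma,\pi)\le\tau D_{\rm KL}(\sigma\|\mu)$ for all $\sigma$.

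For uniform $\mu$, a $\tau$-competitive rule is $(\tau\log m)$-maximal.

The remaining axioms of Anonymous (n.d.) concern the relation on the left side of (2).

- *Independence of irrelevant alternatives:* its restriction to policies on a subset depends only on the rankings of that subset.
- *Population consistency:* a policy maximal for two disjoint populations is maximal for their union.
- *Regularized Pareto optimality:* the relation is nonnegative at $(\pi,\sigma)$ whenever it is so for every rater separately.

## 5 The von Neumann winner rule

Let $\widetilde F_{\rm vNw}$ output the maximal policy for $R=\tau D_{\rm KL}(\cdot\|\mu)$. We first record its standard properties.

**Proposition 5.1.** *The maximal policy is unique. It is characterized by*

$$\tau\log(\pi/\mu)=M\pi+c\mathbf 1\quad\text{for some }c\in\mathbb R.\tag{3}$$

*The rule is $\tau$-competitive, and $\tau D_{\rm KL}(\pi\|\mu)\le\mathcal P_{\mathcal H}(\pi,\mu)$.*

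Uniqueness is due to Munos et al. (2024). Equation (3) is the Gibbs formula for the maximizer of $\langle\sigma,M\pi\rangle-R(\sigma)$. The two inequalities follow directly from (2).

### 5.1 Stability of the regularized rule

Let $J(\pi,\pi')=\langle\pi'-\pi,\log(\pi'/\pi)\rangle$ be the symmetrized KL divergence, and put $\phi(w)=w\operatorname{artanh}w\ge w^2$. The following lemma expresses preference and divergence in the same coordinates.

**Lemma 5.2 (Rank representation).** *Let $\pi,\pi'$ have full support, let $\rho=(\pi+\pi')/2$, and let $S$ be a ranking. For $a\sim\rho$ one can draw a variable $X$, marginally uniform on $[-1,1]$, with $\mathbb E[X\mid a]=(S\rho)(a)$. Setting $W=\frac{\pi'(a)-\pi(a)}{\pi'(a)+\pi(a)}$, we have*

$$S(\pi',\pi)=\langle\pi'-\pi,S\rho\rangle=2\,\mathbb E[WX],\qquad J(\pi,\pi')=4\,\mathbb E\phi(W),\qquad d_{\rm TV}(\pi,\pi')=\mathbb E|W|.$$

*In particular, $J(\pi,\pi')\ge\|\pi'-\pi\|_1^2$.*

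**Theorem 5.3 (Stability).** *Suppose $k$ raters with average true ranking $P$ and average report $Q$ move the output of $\widetilde F_{\rm vNw}$ from $\pi$ to $\pi'$. Then*

$$P(\pi',\pi)=Q(\pi',\pi)-J(\pi,\pi')/\lambda,\tag{4}$$

*and $d_{\rm TV}(\pi,\pi')\le(1/4+1/\sqrt{12})\lambda<0.54\lambda$.*

Both proofs are in Section A.

Theorem 5.3 corrects a constant in the earlier analysis. Inequality (4) of Anonymous (n.d.) asserts $d_{\rm TV}(\pi,\pi')\le\lambda/4$. Take two alternatives, uniform $\mu$ and odd $n$, and let one rater change the margin from $-1/n$ to $1/n$. By (3) the log-odds move from $-\lambda$ to $\lambda$. The distance is then $\tanh(\lambda/2)$, which exceeds $\lambda/4$ for $\lambda\le1$. Their strategy-proofness statement remains true, since it follows from the next theorem.

### 5.2 The exact level of strategy-proofness

Define

$$g_\lambda(x)=\max_{|w|<1}\{2xw-4\phi(w)/\lambda\},\qquad G(\lambda)=\int_0^1g_\lambda(x)\,dx.$$

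The function $g_\lambda(x)$ is even in $x$ and nondecreasing in $\lambda$. For $x\ne0$ it is less than both $\lambda x^2/4$ and $2|x|$, which gives (1). Substituting $w=\lambda x/4$ shows that $G(\lambda)=\lambda/12-O(\lambda^3)$ as $\lambda\to0$. Monotone convergence shows that $G(\lambda)\to1$ as $\lambda\to\infty$.

**Theorem 5.4 (Exact manipulability of the regularized von Neumann winner).** *Let $\tau>0$, $1\le k\le n$ and $\lambda=k/(\tau n)$.*

*(i) For every $\mathcal A$ and $\mu$, the rule $\widetilde F_{\rm vNw}$ is $(k,G(\lambda))$-approximately strategy-proof.*

*(ii) Suppose $\tau+k/n\le1/400$. For every $\epsilon<G(\lambda)$ there are a finite set $\mathcal A$ and a strict profile at which, under uniform $\mu$, a group of $k$ identical raters gains more than $\epsilon$ by a common strict misreport.*

For part (ii), the raters outside the group must produce a prescribed change in payoffs. The next lemma does this with a number of raters that does not grow with the number of alternatives. Its proof is in Section A.

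**Lemma 5.5 (Realization by few raters).** *Let $|\mathcal A|=4N$ and $\theta,K>0$. Let $v\in\{\pm\theta/(2N)\}^{\mathcal A}$ have sum zero. If $\langle r,v\rangle=0$ and $\|r\|_\infty\le K$, there is an even number $L\le20K/\theta+8$ of strict rankings whose sum $B$ satisfies $\|Bv-r\|_\infty\le L\theta/(2N)$.*

*Proof of Theorem 5.4.* (i) Since $G$ is nondecreasing, it suffices to consider groups of size $k$. Some reported ranking $S$ has $S(\pi',\pi)\ge Q(\pi',\pi)$. By (4) and Lemma 5.2,

$$P(\pi',\pi)\le\mathbb E[2WX-4\phi(W)/\lambda]\le\mathbb E\,g_\lambda(X)=G(\lambda).$$

(ii) Fix $n,k,\tau$. We construct instances indexed by $N$. The notation $o(1)$ refers to $N\to\infty$, in the supremum norm for vectors.

*Step 1: the policies.* The maximizer $w(x)$ in the definition of $g_\lambda(x)$ solves $\phi'(w)=\lambda x/2$. It is odd, continuous and strictly increasing. On $[0,1)$ the function $\phi'(w)=\sum_{j\ge0}\frac{2j+2}{2j+1}w^{2j+1}$ is convex and lies between $2\operatorname{artanh}w$ and $2w/(1-w)$. Hence $w(\cdot)$ is concave on $[0,1]$, and

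$$2\operatorname{artanh}w(1)\le\frac\lambda2,\qquad \theta:=\int_0^1w(x)\,dx\ge\frac{w(1)}2\ge\frac{\lambda}{2\lambda+8}.\tag{5}$$

Partition $[-1,1]$ into $4N$ intervals $I_a$ on which $|w|$ has equal integrals. Zero is an endpoint, and the longest interval has length $o(1)$. Take the intervals as alternatives and set

$$\pi(a)=\frac12\int_{I_a}(1-w),\qquad \pi'(a)=\frac12\int_{I_a}(1+w),\qquad v=\pi'-\pi.$$

All entries of $v$ equal $\pm\theta/(2N)$, and $\|\log(\pi'/\pi)\|_\infty\le\lambda/2$ by (5).

*Step 2: the group.* Let $Q$ rank the intervals with the rightmost best. In Lemma 5.2, $(Q\rho)(a)$ is the midpoint of $I_a$, and $W$ is the mean of $w$ on $I_a$. Convergence of Riemann sums gives

$$\gamma_N:=Q(\pi',\pi)-J(\pi,\pi')/\lambda\longrightarrow G(\lambda)>0.$$

Pass from $Q$ to $-Q$ by swaps of adjacent alternatives. Each swap changes the value at $(\pi',\pi)$ by $o(1)$, uniformly. For large $N$ we have $0<\gamma_N<Q(\pi',\pi)$, so some strict ranking $P$ along the way satisfies

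$$P(\pi',\pi)=\gamma_N+o(1).\tag{6}$$

The $k$ group members have true ranking $P$ and report $Q$.

*Step 3: the other raters.* Let $\iota\in\{0,1\}$ be the parity of $n-k$, and put

$$r=\tau n\log(\pi'/\pi)-k(Q\pi'-P\pi)-\iota Qv.$$

Since $\|v\|_1=2\theta$, we have $\|r\|_\infty\le5k/2+2\theta$. By (6),

$$\langle v,r\rangle=\tau nJ(\pi,\pi')-kQ(\pi',\pi)+kP(\pi',\pi)=o(1).$$

Subtract an $o(1)$ multiple of $\operatorname{sign}(v)$ from $r$ to make it orthogonal to $v$, and apply Lemma 5.5 with $K=5k/2+3\theta$. This gives $L$ rankings with sum $B$ and $Bv=r+o(1)$. By (5),

$$k+\iota+L\le k+50k/\theta+69\le170k+400\tau n\le n.$$

Form a profile from the group, these $L$ raters, and $\iota$ raters with ranking $Q$. An even number of places remain, which we fill with pairs of opposite strict rankings. The aggregate matrices before and after the misreport are

$$M=(kP+\iota Q+B)/n,\qquad M'=(kQ+\iota Q+B)/n.$$

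They satisfy $M'\pi'-M\pi=\tau\log(\pi'/\pi)+o(1)$.

*Step 4: the reference policy.* Choose $\mu\propto\pi\exp(-M\pi/\tau)$. Then $\pi$ satisfies (3) for $M$, and $\pi'$ satisfies (3) for $M'$ up to an $o(1)$ error.

To make the reference uniform, choose positive integers $m_a$ with $m_a/\sum_bm_b=(1+o(1))\mu(a)$ uniformly in $a$. Replace $a$ by $m_a$ copies, consecutive and in a fixed order in every ranking. Split $\pi(a)$ and $\pi'(a)$ equally among the copies. This preserves $P(\pi',\pi)$. Comparisons among copies change $M\pi$ and $M'\pi'$ by at most $\max_a\max\{\pi(a),\pi'(a)\}=o(1)$. So both instances of (3) now hold for the uniform reference, with $o(1)$ errors.

Finally, suppose $\sigma$ satisfies (3) with error vector $e$, and let $\sigma^*$ be the exact solution. Subtract the two equations and take the inner product with $\sigma-\sigma^*$. Skew-symmetry gives

$$\tau\|\sigma-\sigma^*\|_1^2\le\tau J(\sigma,\sigma^*)=\langle\sigma-\sigma^*,e\rangle,$$

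so $\|\sigma-\sigma^*\|_1\le\|e\|_\infty/\tau$. The actual outputs are therefore within $o(1)$ of $\pi$ and $\pi'$ in $\ell_1$. By (6), the gain tends to $G(\lambda)$. □

For groups, the constant $1/12$ is sharp at every $\tau$. Let $4\mid k$, let $n\ge2k$ be even, and let $\mu$ be uniform. Give half the raters a strict ranking $Q$ and half $-Q$, so that $\pi=\mu$. Let $3k/4$ raters of the first kind and $k/4$ of the second all report $Q$. Then (3) gives $\pi'=\mu\cdot(1+\frac\lambda2Q\mu+O(\lambda^2))$. Since $\mathbb E_\mu(Q\mu)^2=(1-m^{-2})/3$, the gain is $\frac12Q(\pi',\mu)=(1-m^{-2})\lambda/12+O(\lambda^2)$.

## 6 The annealed von Neumann winner rule

By Theorem 5.4, a constant below $1/12$ requires a different rule. For $s\in\mathbb R^{\mathcal A}$ and $t\in(0,1]$, let $p_t(s)$ be the policy proportional to $\mu e^{ts/\tau}$. Define

$$\Psi(s)=\int_0^1\frac\tau t\log\mathbb E_\mu e^{ts/\tau}\,dt,\qquad R_{\rm ann}(\sigma)=\max_{\|s\|_\infty\le2}\{\langle\sigma,s\rangle-\Psi(s)\}.$$

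The function $\Psi$ is convex, with gradient $\int_0^1p_t(s)\,dt$. The regularizer $R_{\rm ann}$ is convex and continuous. The *annealed von Neumann winner* $F_{\rm ann}$ outputs the maximal policy in (2) for $R=R_{\rm ann}$.

**Proposition 6.1.** *The maximal policy for $R_{\rm ann}$ is the unique solution of $\pi=\int_0^1p_t(M\pi)\,dt$. The rule is $\tau$-competitive, and $\tau D_{\rm KL}(\pi\|\mu)\le\mathcal P_{\mathcal H}(\pi,\mu)$. It satisfies independence of irrelevant alternatives, population consistency, and Pareto optimality regularized by $R_{\rm ann}$.*

The proof is in Section A. Competitiveness comes from the classical thermodynamic integration identity for averages over inverse temperature (see Gelman & Meng, 1998).

**Theorem 6.2 (Approximate strategy-proofness of the annealed rule).** *For all $\mathcal A,\mu,\tau,n$ and $k\le n$, the rule $F_{\rm ann}$ is $(k,\epsilon)$-approximately strategy-proof with $\epsilon=\min\{\lambda/16,G(\lambda)\}$.*

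*Proof.* Again it suffices to consider groups of size $k$. Let $P,Q$ be the group's average true and reported rankings. Let $M,\pi$ and $M',\pi'$ be the aggregate matrices and outputs before and after the misreport. Put $s=M\pi$, $s'=M'\pi'$, $\pi_t=p_t(s)$ and $\pi_t'=p_t(s')$.

The vector $\log(\pi'_t/\pi_t)$ equals $t(s'-s)/\tau$ up to a constant. Together with skew-symmetry, this gives

$$(M'-M)(\pi',\pi)=\langle\pi'-\pi,s'-s\rangle=\int_0^1\frac\tau tJ(\pi_t,\pi'_t)\,dt.\tag{7}$$

Choose a reported ranking $S$ with $S(\pi',\pi)\ge Q(\pi',\pi)$. Draw $T$ uniformly from $(0,1]$, and then draw $a\sim(\pi_T+\pi'_T)/2$. The marginal law of $a$ is $\rho=(\pi+\pi')/2$. Given $a$, draw $X$ as in Lemma 5.2, conditionally independently of $T$. Put

$$W=\frac{\pi'_T(a)-\pi_T(a)}{\pi'_T(a)+\pi_T(a)}.$$

Then $S(\pi',\pi)=\int_0^1\langle\pi'_t-\pi_t,S\rho\rangle\,dt=2\,\mathbb E[WX]$, and $J(\pi_T,\pi'_T)=4\,\mathbb E[\phi(W)\mid T]$. Since $M'-M=\frac kn(Q-P)$, equation (7) yields

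$$P(\pi',\pi)\le\mathbb E\Big[2WX-\frac{4\phi(W)}{\lambda T}\Big]\le\mathbb E\,g_{\lambda T}(X).$$

This is at most $G(\lambda)$ because $T\le1$. By the AM–GM inequality, it is also at most

$$\frac\lambda4\,\mathbb E[TX^2]\le\frac\lambda4\,\mathbb E\,\frac{T^3+2|X|^3}{3}=\frac\lambda{16}.\qquad\square$$

Rescaling the KL coefficient does not give this improvement, because $\widetilde F_{\rm vNw}$ is not $c\tau$-competitive for any fixed $c<1$ once $\tau$ is small. To see this, take two alternatives, unanimous preference $a\succ b$, and $\mu(a)=e^{-\beta/\tau}$ with $1<\beta<1/c$. As $\tau\to0$, equation (3) gives $\pi(a)\to0$. Thus $\mathcal P_{\mathcal H}(1_a,\pi)\to1$, while $c\tau D_{\rm KL}(1_a\|\mu)=c\beta<1$.

## 7 Arbitrary alignment rules

We now allow any map from profiles to policies. The first result settles the order of the trade-off between quality and manipulability.

**Theorem 7.1 (Optimal trade-off).** *There is an absolute constant $c>0$ with the following property. Let $m\ge3$, $n\ge250$, $1\le k\le n$ and $0<\delta\le1/500$. The least $\epsilon$ for which some $\delta$-maximal rule is $(k,\epsilon)$-approximately strategy-proof satisfies*

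$$c\min\Big\{1,\frac{k\log m}{\delta n}\Big\}\le\epsilon\le\min\Big\{1,\frac{k\log m}{16\,\delta n}\Big\}.$$

*If only strict rankings are admitted, the same bounds hold provided that $k\ge2$, or $m=3$, or rules are required to depend only on $M$.*

Take $m=3$, uniform $\mu$ and $\delta=\tau\log3$. The theorem then shows that, for small $\tau$ and $n\ge250$, every $\tau$-competitive rule allows a gain of $\Omega(\min\{1,\lambda\})$. This holds even for one rater with a strict ranking.

The second result bounds the leading constant.

**Theorem 7.2 (Limit on the constant).** *Let $\mu$ be uniform on $m\ge2$ alternatives. Let $4\mid k$, let $n\ge k\cdot m!$ be even, and suppose $\lambda\le1$. If a $\tau$-competitive rule on strict profiles is $(k,\epsilon)$-approximately strategy-proof, then*

$$\epsilon\ge(1-m^{-2})\frac{\lambda}{24}-C\lambda^2,$$

*where $C$ is an absolute constant.*

Both proofs are in Section A.

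## 8 Discussion

For $\tau+k/n\le1/400$, the worst-case gain under the KL-regularized von Neumann winner is exactly $G(k/(\tau n))$. Changing the regularizer lowers the leading constant from $1/12$ to at most $1/16$. No rule with the same quality guarantee improves the order or brings the constant below $1/24$.

Three questions remain open. First, the best constant over all $\tau$-competitive rules is only located in $[1/24,1/16]$. Second, we have not optimized the threshold $1/400$, and we do not claim that $G$ is exact beyond it or for a fixed number of alternatives. Third, we do not know whether the factor $\log m$ is necessary when $k=1$, rankings are strict, and the rule uses more than pairwise margins.

## 9 Reproducibility Statement

The results are theoretical and use no computation. Sections 3 and 4 give the assumptions, and Section A contains the deferred proofs.

## References

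Anonymous. Provable guarantees from practical regularization for alignment with human preferences. Manuscript under double-blind review, n.d.

H. Aziz, F. Brandt, and M. Brill. On the tradeoff between economic efficiency and strategyproofness in randomized social choice. In *AAMAS*, 2013.

E. Birrell and R. Pass. Approximately strategy-proof voting. In *IJCAI*, 2011.

F. Brandt, P. Lederer, and W. Suksompong. Incentives in social decision schemes with pairwise comparison preferences. *Games and Economic Behavior*, 2023.

S. H. Chew. A generalization of the quasilinear mean with applications to the measurement of income inequality and decision theory resolving the Allais paradox. *Econometrica*, 1983.

M. Dudík, K. Hofmann, R. E. Schapire, A. Slivkins, and M. Zoghi. Contextual dueling bandits. In *COLT*, 2015.

A. Epasto, M. Mahdian, V. Mirrokni, and M. Zampetakis. Optimal approximation–smoothness tradeoffs for soft-max functions. arXiv:2010.11450, 2020.

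P. C. Fishburn. Probabilistic social choice based on simple voting comparisons. *Review of Economic Studies*, 1984.

A. Gelman and X.-L. Meng. Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. *Statistical Science*, 1998.

D. Halpern, E. Micha, A. D. Procaccia, B. Schiffer, I. Shapira, and S. Zhang. AI alignment from social choice perspectives. arXiv:2606.21550, 2026.

T. Kleine Buening, J. Gan, D. Mandal, and M. Kwiatkowska. Strategyproof reinforcement learning from human feedback. In *NeurIPS*, 2025.

D. C. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 1953.

F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

R. Munos, M. Valko, D. Calandriello, et al. Nash learning from human feedback. In *ICML*, 2024.

*Regularization in the Axiomatic Approach to Learning from Human Preferences.* In *ICML*, 2026. icml.cc/virtual/2026/poster/65803.

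L. Rüschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. *Journal of Statistical Planning and Inference*, 2009.

X. Tang, S. Yoon, S. Son, H. Yuan, Q. Gu, and I. Bogunovic. RSPO: Regularized self-play alignment of large language models. arXiv:2503.00030, 2025.

Y. Zhang, C. Chen, and N. Jiang. Beyond pessimism: Offline learning in KL-regularized games. arXiv:2604.06738, 2026.

## A Missing proofs for Sections 5–7

We start with the rank representation, which uses the standard distributional transform (see Rüschendorf, 2009).

*Proof of Lemma 5.2.* Arrange the indifference classes of $S$ along $[-1,1]$ from worst to best, giving each an interval of length twice its $\rho$-mass. Given $a$, draw $X$ uniformly from the interval of its class. Then $X$ is uniform on $[-1,1]$, and

$$\mathbb E[X\mid a]=\rho(\text{below }a)-\rho(\text{above }a)=(S\rho)(a).$$

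Skew-symmetry gives $S(\pi',\pi)=\langle\pi'-\pi,S\rho\rangle$. The three formulas follow from $\pi'(a)-\pi(a)=2W\rho(a)$ and $\log(\pi'(a)/\pi(a))=2\operatorname{artanh}W$. Finally, $4\,\mathbb E\phi(W)\ge(2\,\mathbb E|W|)^2=\|\pi'-\pi\|_1^2$. □

*Proof of Theorem 5.3.* Subtract the two instances of (3) and take the inner product with $\pi'-\pi$. This gives

$$\tau J(\pi,\pi')=\langle\pi'-\pi,M'\pi'-M\pi\rangle=(M'-M)(\pi',\pi)=\frac kn(Q-P)(\pi',\pi),$$

which is (4).

The matrix $(Q-P)/2$ is an average of rankings, so $J(\pi,\pi')\le2\lambda S(\pi',\pi)$ for some ranking $S$. Lemma 5.2 gives $\mathbb EW^2\le\lambda\,\mathbb E[WX]$. Equivalently, $\mathbb E(W-\lambda X/2)^2\le\lambda^2/12$. Hence $\mathbb E|W|\le\lambda/4+\lambda/\sqrt{12}$. □

The realization lemma cancels comparisons with reversed rankings, as in McGarvey (1953). It also uses the one-dimensional Steinitz rearrangement argument.

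*Proof of Lemma 5.5.* Put $\eta=\theta/(2N)$. Call an alternative positive or negative according to the sign of $v$. Since $v$ sums to zero, every strict ranking $S$ satisfies

$$(Sv)(a)=v(a)+2\sum_{b\text{ below }a}v(b).\tag{8}$$

Call a vector *paired* if it is constant on each pair of some perfect matching between positive and negative alternatives. We first show that a paired vector $h$ with $\|h\|_\infty\le\theta$ is realized to within $\eta$ by four rankings.

Call $N$ of the matched pairs *targets*, and call the other $2N$ alternatives the *scale*. For each target choose $i,j\in\{0,\dots,N\}$ so that $2(i-j)\eta$ is within $\eta$ of its value under $h$. Build two rankings.

- In the first, list the scale from the bottom up, positives before negatives. Insert each target as a contiguous block above exactly $i$ scale elements, with its positive member lower.
- In the second, reverse the scale. Insert each target as a contiguous block above exactly $j$ scale elements, with its negative member lower.

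By (8), both members of a target receive $(2i+1)\eta$ from the first ranking and $-(2j+1)\eta$ from the second. Each block has $v$-sum zero, and comparisons within the scale cancel, so scale elements receive zero in total. Two more rankings, with the roles of the two halves exchanged, complete the claim.

Next we write $r$ as a sum of two paired vectors. List the positive alternatives as $a_1,\dots,a_{2N}$ and the negative ones as $b_1,\dots,b_{2N}$. The numbers $z_i=r(a_i)-r(b_i)$ sum to zero and satisfy $|z_i|\le2K$. Reorder the indices so that each nonzero partial sum is followed by a term of the opposite sign. The partial sums then satisfy $|Z_i|\le2K$ and $Z_0=Z_{2N}=0$.

Set $h_1(a_i)=Z_i$, $h_1(b_i)=Z_{i-1}$ and $h_2=r-h_1$. The vector $h_1$ is constant on the pairs $\{a_i,b_{i+1}\}$, with indices read cyclically. The vector $h_2$ is constant on the pairs $\{a_i,b_i\}$. Their norms are at most $2K$ and $3K$.

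Split $h_1$ into $\lceil2K/\theta\rceil$ equal parts and $h_2$ into $\lceil3K/\theta\rceil$ equal parts. Realizing each part with four rankings gives $L\le20K/\theta+8$ and total error at most $L\eta$. □

We turn to the annealed rule.

*Proof of Proposition 6.1.* Let $\|s\|_\infty\le1$. By definition, $\langle\sigma,s\rangle-R_{\rm ann}(\sigma)\le\Psi(s)$, with equality exactly when $s$ attains the maximum defining $R_{\rm ann}(\sigma)$. That objective is concave and $s$ is interior to the box, so equality holds exactly when $\sigma=\nabla\Psi(s)$. This vector is a policy.

Taking $s=M\pi$ shows that $\pi$ is maximal if and only if $\pi=\nabla\Psi(M\pi)$. Identity (7) uses only this equation. Applied to two solutions with $M'=M$, it gives $\pi_t=\pi'_t$ for almost every $t$, which proves uniqueness.

Now let $\pi$ be the solution and $s=M\pi$. The derivative of $\tau\log\mathbb E_\mu e^{ts/\tau}$ with respect to $t$ is $\langle p_t(s),s\rangle$. By the Gibbs variational principle, every policy $\sigma$ satisfies

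$$0=\langle\pi,s\rangle=\int_0^1\langle p_t(s),s\rangle\,dt=\tau\log\mathbb E_\mu e^{s/\tau}\ge\langle\sigma,s\rangle-\tau D_{\rm KL}(\sigma\|\mu).$$

So the rule is $\tau$-competitive. Convexity of the KL divergence gives

$$\tau D_{\rm KL}(\pi\|\mu)\le\int_0^1\frac\tau tJ(\mu,p_t(s))\,dt=\langle\pi-\mu,s\rangle=\mathcal P_{\mathcal H}(\pi,\mu).$$

The regularizer does not depend on the raters. The relation in (2), restricted to policies on a subset, therefore depends on the profile only through the corresponding submatrix of $M$. This gives independence of irrelevant alternatives. The relation is also the average of the single-rater relations, which gives the other two axioms. □

Finally we prove the lower bounds for arbitrary rules.

*Proof of Theorem 7.1.* For the upper bound, use $F_{\rm ann}$ with uniform $\mu$ and $\tau=\delta/\log m$. For the lower bound, fix a $\delta$-maximal rule and set

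$$d=\min\{\lfloor\log_3m\rfloor,\lfloor n/40\rfloor\},\qquad q=2\lceil12(\delta n+1)/d\rceil.$$

Then $5qd\le120\delta n+120+10d\le n$. Label each alternative $a$ with a vector $(a_1,\dots,a_d)\in\{1,2,3\}^d$, using every label at least once.

*The profiles.* For each coordinate $j$, create $5q$ raters who compare alternatives by that coordinate only:

- $q$ *movers* with ranking $1\succ3\succ2$;
- $q$ raters with $1\succ2\succ3$;
- $2q$ raters with $2\succ3\succ1$;
- $q$ raters with $3\succ1\succ2$.

All other raters form pairs with opposite strict rankings, apart from at most one with an arbitrary strict ranking.

For $z\in\{0,1\}^d$, let $\mathcal H_z$ be the profile in which the movers of coordinate $j$ report $1\succ2\succ3$ exactly when $z_j=1$. Its aggregate matrix satisfies

$$\Big|nM_{ab}-q\sum_j(C_{z_j})_{a_jb_j}\Big|\le1,\qquad C_y=\begin{pmatrix}0&1&-1\\-1&0&1+2y\\1&-1-2y&0\end{pmatrix}.$$

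*Some coordinate is nearly solved.* Let $p^{j,z}$ be the $j$th marginal of the output at $\mathcal H_z$. Put $e_j(z)=\max_i(C_{z_j}p^{j,z})_i$, which is nonnegative by skew-symmetry. Test $\delta$-maximality against an alternative whose label attains all $d$ maxima. This gives

$$\frac1d\sum_je_j(z)\le\frac{\delta n+1}{qd}\le\frac1{24}.$$

Average over $z$ and $j$. There are then a coordinate $j$ and points $z,z'$ that differ only in $z_j=0$, $z'_j=1$, for which $e_j(z)+e_j(z')\le1/12$. Write $p=p^{j,z}$ and $p'=p^{j,z'}$.

*The movers benefit.* Let $U(x)=(1-x_2)/(1+x_3)$, a weighted utility in the sense of Chew (1983). For the ranking $P$ given by $1\succ3\succ2$ and any distributions $x,y$ on $\{1,2,3\}$,

$$P(y,x)=(1-y_2)(1-x_1)-(1-x_2)(1-y_1)=(1+x_3)(1+y_3)\big(U(y)-U(x)\big).\tag{9}$$

Reading off the rows of $C_0$ and $C_1$, we obtain

$$U(p)-\frac12=\frac{p_1-p_2}{2(1+p_3)}\le e_j(z),\qquad \frac23-U(p')=\frac{2(p'_2-p'_3)+(3p'_3-p'_1)}{3(1+p'_3)}\le e_j(z').$$

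Hence $U(p')-U(p)\ge1/12$.

Pass from $\mathcal H_z$ to $\mathcal H_{z'}$ by switching the movers in batches. Use batches of size one if $k=1$, and of size $2\lfloor k/2\rfloor$ otherwise, with a possibly smaller last batch. The number of batches is

$$\ell\le\frac{2q}k+1\le53+\frac{48\,\delta n}{kd}.$$

Some batch raises $U$ of the $j$th marginal by at least $1/(12\ell)$. Regard the profile just before that step as the true profile. By (9), the batch gains at least $1/(12\ell)$.

If $d=\lfloor n/40\rfloor$, then $\ell$ is bounded by an absolute constant. Otherwise $d\ge\frac12\log_3m$. In both cases the claimed bound follows.

*Strict rankings.* For $m=3$ the construction has no ties. In general, fix a strict order on $\mathcal A$. Let half the raters of each of the four kinds break ties by this order, and half by its reverse. Movers keep their tie-breaking when they switch. All aggregate matrices are unchanged.

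If $k\ge2$, every batch has even size and can contain equally many raters with each tie-breaking. Its average true ranking is then the same as before, so the argument applies.

If $k=1$ and the rule depends only on $M$, consider the step that raises $U$ the most. The mover's gain is the quantity in (9) plus a tie-breaking term. Exchange the mover's tie-breaking with that of a rater for the same coordinate who uses the opposite one. Both outputs stay the same and the extra term changes sign. One of the two profiles therefore gives the required gain. □

*Proof of Theorem 7.2.* We may assume $\epsilon\le\lambda$. For policies $\xi,\zeta$, let $A(\xi,\zeta)$ be the maximum of $S(\xi,\zeta)$ over strict rankings $S$. The two-class ranking with $\{a:\xi(a)>\zeta(a)\}$ on top has value $d_{\rm TV}(\xi,\zeta)$, and it is the average of two strict rankings. Hence $A\ge d_{\rm TV}$.

Take a profile with $k$ copies of every strict ranking, completed by opposite pairs. Then $M=0$. Let $\pi$ be the output, and choose a strict ranking $Q$ with $Q(\mu,\pi)=A(\mu,\pi)$. Let $k/4$ raters with true ranking $-Q$ report $Q$. The aggregate matrix becomes $\frac k{2n}Q$. Call the new output $\pi'$.

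Add to the group $3k/4$ truthful raters whose ranking attains $A(\pi',\pi)$. Approximate strategy-proofness gives $\frac34A(\pi',\pi)-\frac14Q(\pi',\pi)\le\epsilon$. Since $Q(\pi',\pi)\le A(\pi',\pi)$, it follows that

$$Q(\pi',\pi)\le2\epsilon,\qquad\|\pi'-\pi\|_1\le4\epsilon.\tag{10}$$

Competitiveness at the new profile gives

$$Q(\sigma,\pi')\le\frac2\lambda D_{\rm KL}(\sigma\|\mu)\quad\text{for all }\sigma.\tag{11}$$

In particular $Q(\mu,\pi')\le0$. Thus $d_{\rm TV}(\mu,\pi)\le Q(\mu,\pi)\le4\epsilon$, and both $\pi$ and $\pi'$ are within $O(\lambda)$ of $\mu$ in $\ell_1$.

Put $u=Q\mu$. Its entries are $(2i-1-m)/m$ for $1\le i\le m$, so $\mathbb E_\mu u=0$ and $V:=\mathbb E_\mu u^2=(1-m^{-2})/3$. For policies $\xi,\zeta$ within $O(\lambda)$ of $\mu$, bilinearity gives

$$Q(\xi,\zeta)=\langle\xi-\zeta,u\rangle+O(\lambda^2).\tag{12}$$

Take $\sigma=\mu\cdot(1+\lambda u/2)$. Then $\langle\sigma,u\rangle=\lambda V/2$ and $D_{\rm KL}(\sigma\|\mu)=\lambda^2V/8+O(\lambda^3)$. By (11) and (12),

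$$\langle\pi',u\rangle\ge\lambda V/4-O(\lambda^2).$$

Also $\langle\pi,u\rangle=-A(\mu,\pi)\le0$. Now (10) and (12) give $2\epsilon\ge\lambda V/4-O(\lambda^2)$. All implied constants are absolute, so the theorem follows. □
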